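\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\wcl}{\operatorname{wcl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{On Pareto dominance in the closed convex hulls of decomposably antichain-convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper strengthens a theorem of Ceparano and Quartieri, according to which every point of the convex hull of a decomposably antichain-convex set $Y$ lies between two points of $Y$. Under the same assumptions, such a point is shown to be a convex combination of a chain in $Y$. The main result passes to the closed convex hull. In particular, in a reflexive Banach space with a closed normal cone, if the summands of $Y$ are closed and bounded then every point of the closed convex hull of $Y$ belongs to that of a norm compact chain in $Y$, and so is Pareto dominated by a point of $Y$. The paper determines all Banach spaces and all closed convex cones for which this dominance holds. It also proves versions for unbounded finite-dimensional sets and for Aumann integrals. The main tool is a common generalization of the theorems of Mazur and Dini, whose converse answers a question of Gl\"uck.
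\end{abstract}

\section{Introduction}

Non-convex problems of optimization and of welfare economics are often studied through a convex relaxation, and one then needs to know what is lost on the way back to the original problem. Usually the loss can only be estimated, as in \cite{Starr}. This paper is concerned with a class of sets for which, in the Pareto sense, nothing is lost.

The class was introduced by Ceparano and Quartieri in \cite{CQ1}. Given a cone $C$, a set is $C$-antichain-convex if it contains the segment between any two of its points whose difference lies outside $C\cup-C$. A finite Minkowski sum of such sets is decomposably $C$-antichain-convex. Convex sets and chains are the two extreme examples. The main theorem of \cite{CQ2} (Theorem 3 there) states that a decomposably $C$-antichain-convex set $Y$ satisfies
\begin{equation}
\co(Y)\subseteq(Y-K)\cap(Y+K),\qquad\text{where }K=\co(C\cup\{0\}).\label{OLD}
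\end{equation}

We improve this theorem in two ways. The first is elementary and needs no further assumption: by Theorem \ref{CHAIN}, every point of $\co(Y)$ is a convex combination of a $K$-chain in $Y$. The two ends of the chain give (\ref{OLD}). The second is the main subject of the paper. Limits of lotteries and barycenters of measures on $Y$ belong in general only to the \emph{closed} convex hull $\cco(Y)$, so we ask when a closed convex cone $K$ and a decomposably $K$-antichain-convex set $Y$ satisfy
\begin{equation}
\cco(Y)\subseteq(Y-K)\cap(Y+K).\tag{D}\label{DOM}
\end{equation}
Theorem \ref{MAIN} proves (\ref{DOM}), together with a representation by compact chains, for relatively weakly compact sums of closed antichain-convex sets in a locally convex space. The cone is required to be \emph{essentially normal}. In a Banach space this means that it is normal after a finite-dimensional lineality space is factored out. The theorem covers, for instance, all closed bounded summands in $L^{p}$, $1<p<\infty$, with the usual order.

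In Banach spaces the answer is complete. By Theorem \ref{CLASS}, for a closed convex cone $K\neq V$, the inclusion (\ref{DOM}) holds for all sums of closed bounded $K$-antichain-convex sets if and only if the space $V$ is reflexive and $K$ is either essentially normal or a subspace. By Theorem \ref{LATT}, in a non-reflexive Banach lattice it already fails for one summand. Two further results relax other assumptions. Theorem \ref{UNB} proves (\ref{DOM}) for closed unbounded sets in finite dimension, under a condition on the lines in $\cco(Y)$ which is optimal for cones with interior. Theorem \ref{INT} replaces finite sums with Aumann integrals.

We know of no earlier strengthening of (\ref{OLD}), but several ideas used here are classical. Antichain-convexity is an instance of directional convexity, for which see, e.g., \cite{MP}. The inclusion (\ref{OLD}) says that $Y-K$ and $Y+K$ are convex, which is cone-convexity in the sense of \cite{Yu}. So (\ref{DOM}) follows at once from (\ref{OLD}) when these two sets are known to be closed. The difficulty is that a closed bounded non-convex set is usually not weakly closed, and that in the setting of Theorem \ref{UNB} the set $Y-K$ may really fail to be closed. The first obstacle is removed by Theorem \ref{MD}: for an essentially normal cone, closed antichain-convex sets are weakly closed. For convex sets this is Mazur's theorem, on which the proof relies. For chains it amounts to Dini's theorem for normal cones, see \cite[V.4.3]{Sch}. The converse, in Theorem \ref{DINI}, shows that an ordered Banach space in which all weakly convergent increasing nets converge in norm has a normal cone. Gl\"uck proved this for reflexive spaces and asked whether it is true in general \cite[Theorem 6.3 and Open Problem 6.2]{Glu}.

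Sect. \ref{PRE} collects the terminology. Sect. \ref{EXI} proves the chain representation and the main result. Sect. \ref{NEC} contains the converses. Sect. \ref{EXT} treats unbounded sets and integrals, and Sect. \ref{APP} draws consequences for Pareto optima, separation and maximizers.

\section{\label{PRE}Preliminary notions, notation and facts}

\paragraph*{Spaces and operators\newline}

\noindent We write RVS for a real vector space and LCS for a Hausdorff locally convex real vector space. The dual of a LCS $V$ is $V^{\ast}$. The symbols $\co$, $\cco$, $\inte$, $\cl$ and $\wcl$ stand for convex hull, closed convex hull, interior, closure and weak closure. Topological terms refer to the given topology unless they are qualified as weak. Mazur's theorem is the equality $\wcl(S)=\cl(S)$ for convex $S$.

\paragraph*{Cones and chains\newline}

\noindent A \textbf{cone} is a set $C$ with $\lambda C\subseteq C$ for all $\lambda>0$. A \textbf{wedge} is a convex cone containing $0$. A wedge $K$ is \textbf{pointed} iff $K\cap-K=\{0\}$. Given a wedge $K$, we write $x\leq y$, and say that $y$ \textbf{$K$-Pareto dominates} $x$, iff $y-x\in K$. This relation is reflexive and transitive. Two points are \textbf{comparable} iff their difference is in $K\cup-K$, and a \textbf{$K$-chain} is a set of pairwise comparable points.

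\paragraph*{Antichain-convexity\newline}

\noindent Let $C$ be a cone in a RVS. Following \cite{CQ1}, a set $S$ is called:

\begin{itemize}
\item \textbf{$C$-antichain-convex} iff it contains the segment joining $x$ and $y$ whenever $x,y\in S$ and $y-x\notin C\cup-C$;

\item \textbf{decomposably $C$-antichain-convex} iff it is the Minkowski sum of finitely many $C$-antichain-convex sets.
\end{itemize}

\noindent For a wedge $K$ in a LCS, $\mathcal{S}(K)$ denotes the \textbf{class of finite sums of closed $K$-antichain-convex sets}. The sum itself is not assumed to be closed.

\begin{remark}
\label{EASY}Antichain-convexity is preserved by translations, by intersections with convex sets, by replacing $C$ with $-C$ and by enlarging $C$. In particular, a result stated below for a closed wedge $K$ applies to an arbitrary cone $C$ whenever $K=\cco(C\cup\{0\})$ satisfies its assumptions. Every $K$-chain is $K$-antichain-convex.
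\end{remark}

\begin{lemma}
\label{CLO}Let $V$ be a LCS and $K$ be a closed wedge in $V$. Every closed decomposably $K$-antichain-convex set belongs to $\mathcal{S}(K)$.
\end{lemma}

\begin{proof}
As $K\cup-K$ is closed, nets converging to incomparable points are eventually incomparable. So the closure of a $K$-antichain-convex set is $K$-antichain-convex. If $Y=\sum_{i}Y_{i}$ is closed then $Y\subseteq\sum_{i}\cl(Y_{i})\subseteq\cl(Y)=Y$.
\end{proof}

\section{\label{EXI}Existence of representing chains and of dominating elements}

\subsection{Preliminary definitions}

Let $K$ be a wedge in a LCS $V$. Recall that $K$ is \textbf{normal} iff each neighborhood $U$ of $0$ includes $(B+K)\cap(B-K)$ for some neighborhood $B$ of $0$. We call $K$ \textbf{essentially normal} iff for each neighborhood $U$ of $0$ there are a neighborhood $B$ of $0$ and a weak neighborhood $W$ of $0$ such that
\begin{equation}
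W\cap(B+K)\cap(B-K)\subseteq U.\label{EN}
\end{equation}

\begin{remark}
Normal wedges, and in particular the positive cones of Banach lattices, are essentially normal: take $W=V$. If $V$ is finite-dimensional, or more generally carries its weak topology, then every wedge is essentially normal: take $W=U$.
\end{remark}

\subsection{On chains in convex hulls}

Lemma \ref{ONE} deals with one summand. Theorem \ref{CHAIN} passes to sums by the classical comonotone coupling of lotteries. Its assumptions are those of \cite[Theorem 3]{CQ2}, and its part 2 is the conclusion of that theorem.

\begin{lemma}
\label{ONE}Let $V$ be a RVS, $K$ be a wedge in $V$ and $Y\subseteq V$ be $K$-antichain-convex. Every $y\in\co(Y)$ is a convex combination of a finite $K$-chain in $Y$.
\end{lemma}

\begin{proof}
Write $y$ as a convex combination $\sum_{l}\alpha_{l}v_{l}$ of as few points of $Y$ as possible. Then all $\alpha_{l}$ are positive. If $v_{k}$ and $v_{l}$ were incomparable, the point $(\alpha_{k}v_{k}+\alpha_{l}v_{l})/(\alpha_{k}+\alpha_{l})$ would belong to $Y$ and could replace both, against minimality.
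\end{proof}

\begin{theorem}
\label{CHAIN}Let $C$ be a cone in a RVS $V$, let $K=\co(C\cup\{0\})$ and let $Y\subseteq V$ be decomposably $C$-antichain-convex. Fix $y\in\co(Y)$.

\begin{enumerate}
\item The point $y$ is a convex combination of affinely independent points $v_{0}\leq v_{1}\leq\ldots\leq v_{m}$ of $Y$.

\item These points satisfy $v_{0}\leq y\leq v_{m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Remark \ref{EASY}, $Y=Y_{1}+\ldots+Y_{n}$ with $K$-antichain-convex summands. Write $y=y_{1}+\ldots+y_{n}$ with $y_{i}\in\co(Y_{i})$. By Lemma \ref{ONE}, $y_{i}$ is a convex combination of a finite chain in $Y_{i}$. List this chain in increasing order, and assign to its points consecutive subintervals of $[0,1)$ whose lengths are their coefficients. This defines an increasing step function $g_{i}:[0,1)\rightarrow Y_{i}$ with mean $y_{i}$. The function $g=g_{1}+\ldots+g_{n}$ is an increasing step function with values in $Y$ and mean $y$. So its range is a finite chain in $Y$ whose convex hull contains $y$. By Carath\'eodory's theorem, $y$ is in the convex hull of an affinely independent subset of that chain.

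2. The convex set $(v_{0}+K)\cap(v_{m}-K)$ contains $v_{0},\ldots,v_{m}$.
\end{proof}

\subsection{Main result}

Theorem \ref{MD} extends Mazur's theorem to antichain-convex sets, and Lemma \ref{LIM} takes limits of chains. Together they give Theorem \ref{MAIN}.

\begin{theorem}
\label{MD}Let $V$ be a LCS and $K$ be an essentially normal wedge in $V$. If $Y\subseteq V$ is $K$-antichain-convex then $\wcl(Y)=\cl(Y)$.
\end{theorem}

\begin{proof}
After a translation, it suffices to assume $0\in\wcl(Y)$ and to show that $Y$ meets a given neighborhood $U$ of $0$. Choose $B$ and $W$ as in (\ref{EN}), both convex. We shall use the following fact twice.
\begin{quote}
$(\ast)$ If $S$ is $K$-antichain-convex and $0\in\wcl(S)$, then $S$ meets $B+K$ and $S$ meets $B-K$.
\end{quote}
Indeed, Mazur's theorem gives $0\in\cl(\co(S))$, so there is $s\in\co(S)\cap B$. Theorem \ref{CHAIN} gives $x,z\in S$ with $x\leq s\leq z$. Then $z\in B+K$ and $x\in B-K$.

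Put $Z=Y\cap W\cap(B+K)$. For every convex weak neighborhood $W^{\prime}$ of $0$, the set $Y\cap W\cap W^{\prime}$ is $K$-antichain-convex and has $0$ in its weak closure. By $(\ast)$ it meets $B+K$, that is, $Z$ meets $W^{\prime}$. Hence $0\in\wcl(Z)$. As $W\cap(B+K)$ is convex, $Z$ is $K$-antichain-convex. By $(\ast)$ again, $Z$ meets $B-K$. By (\ref{EN}), any point of $Z\cap(B-K)$ lies in $Y\cap U$.
\end{proof}

\begin{lemma}
\label{LIM}Let $V$ be a LCS and $K$ be a closed wedge in $V$. Suppose $Y\subseteq V$ is weakly compact and decomposably $K$-antichain-convex. For every $y\in\cco(Y)$ there is a weakly compact $K$-chain $\Gamma\subseteq Y$ with $y\in\cco(\Gamma)$.
\end{lemma}

\begin{proof}
Take a net $(y_{j})_{j\in J}$ in $\co(Y)$ converging to $y$, and an ultrafilter $\mathcal{U}$ on $J$ containing all tails of $J$. Theorem \ref{CHAIN} provides finite chains $\Gamma_{j}\subseteq Y$ with $y_{j}\in\co(\Gamma_{j})$. Each family $(x_{j})\in\prod_{j}\Gamma_{j}$ has a weak limit in $Y$ along $\mathcal{U}$. Let $\Gamma_{0}$ be the set of these limits and put $\Gamma=\wcl(\Gamma_{0})$, a weakly compact subset of $Y$. The set $K\cup-K$ is weakly closed and includes each $\Gamma_{j}-\Gamma_{j}$. So it includes $\Gamma_{0}-\Gamma_{0}$ and then $\Gamma-\Gamma$. Thus $\Gamma$ is a chain.

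Given $f\in V^{\ast}$, choose $x_{j}\in\Gamma_{j}$ with $f(x_{j})\geq f(y_{j})$. The weak limit $x\in\Gamma$ of this family satisfies $f(x)\geq f(y)$. Hence $f(y)\leq\sup f[\Gamma]$ for all $f\in V^{\ast}$, and the Hahn--Banach theorem gives $y\in\cco(\Gamma)$.
\end{proof}

\begin{theorem}
\label{MAIN}Let $V$ be a LCS and $K$ be a closed essentially normal wedge in $V$. Suppose $Y\in\mathcal{S}(K)$ is relatively weakly compact (for instance, $V$ is a reflexive Banach space and $Y$ is bounded).

\begin{enumerate}
\item The set $Y$ is weakly compact.

\item For every $y\in\cco(Y)$ there is a compact $K$-chain $\Gamma\subseteq Y$ with $y\in\cco(\Gamma)$.

\item For every $y\in\cco(Y)$ there are $x,z\in Y$ with $x\leq y\leq z$. That is, (\ref{DOM}) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $Y\neq\emptyset$. Write $Y=Y_{1}+\ldots+Y_{n}$ with closed $K$-antichain-convex summands.

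1. Each $Y_{i}$ lies in a translate of $Y$ and is weakly closed by Theorem \ref{MD}. So each $Y_{i}$ is weakly compact, and so is their sum.

2. Let $\Gamma$ be the weakly compact chain given by part 1 and Lemma \ref{LIM}. Every subset of $\Gamma$ is a chain, so by Theorem \ref{MD} its closure and its weak closure agree. The two topologies therefore coincide on $\Gamma$, and $\Gamma$ is compact.

3. Let $\Gamma$ be as in part 2. The closed sets $\Gamma\cap(v+K)$, $v\in\Gamma$, have the finite intersection property because $\Gamma$ is a chain. Let $z$ be a common point. Likewise, let $x$ be a common point of the sets $\Gamma\cap(v-K)$. The closed convex set $(x+K)\cap(z-K)$ includes $\Gamma$ and hence contains $y$.
\end{proof}

\section{\label{NEC}On the necessity of the assumptions}

We now show that, in Banach spaces, essential normality and reflexivity are forced by the conclusions of Sect. \ref{EXI}, apart from the degenerate case in which $K$ is a subspace.

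\subsection{Preliminary facts}

Let $K$ be a closed wedge in a Banach space $V$. Put $L=K\cap-K$ and
\[
p(v)=\max\{\dist(v,K),\dist(-v,K)\}.
\]
As $\dist(\cdot,K)$ is sublinear, $p$ is a seminorm. Its kernel is $L$, and $p\leq\Vert\cdot\Vert$. If $B$ is the open ball of radius $\delta$ about $0$ then $(B+K)\cap(B-K)=\{p<\delta\}$. So $K$ is normal if and only if $p$ is equivalent to the norm.

Lemma \ref{CHAR} implies that a pointed closed wedge in a Banach space is essentially normal exactly when it is normal. Lemma \ref{BAD} constructs the basic counterexample. Its first step is a standard argument from the perturbation theory of operators, going back to \cite{Kato}.

\begin{lemma}
\label{CHAR}Let $V$ be a Banach space and $K$ be a closed wedge in $V$. The following are equivalent.

\begin{enumerate}
\item $K$ is essentially normal.

\item $p$ is equivalent to the norm on some closed subspace $H$ of finite codimension.

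\item $L$ is finite-dimensional and $K/L$ is normal in $V/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $K+L=K$, the seminorm associated with $K/L$ is the norm $\tilde{p}$ induced by $p$ on $V/L$.

$1\Rightarrow2$. Apply (\ref{EN}) to the closed unit ball $U$, with $B$ an open ball of radius $\delta$. The set $W$ includes a closed subspace $H$ of finite codimension. On $H$ we have $\Vert\cdot\Vert\leq p/\delta$.

$2\Rightarrow3$. We have $L\cap H=\{0\}$, so $L$ is finite-dimensional. The image of $H$ in $(V/L,\tilde{p})$ is a complete subspace of finite codimension. Hence $(V/L,\tilde{p})$ is complete. By the open mapping theorem, $\tilde{p}$ is equivalent to the quotient norm.

$3\Rightarrow1$. There is $c>0$ with $\dist(\cdot,L)\leq cp$. Let $P$ be a continuous projection onto $L$. Then $\Vert v\Vert\leq\Vert Pv\Vert+c\Vert I-P\Vert\,p(v)$ for all $v$. The sets $\{v:\Vert Pv\Vert<\varepsilon\}$ are weak neighborhoods of $0$ because $P$ has finite rank, and (\ref{EN}) follows.
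\end{proof}

\begin{lemma}
\label{BAD}Let $V$ be a Banach space and $K$ be a closed wedge in $V$ that is not essentially normal. There is a sequence $y_{1}\leq y_{2}\leq\ldots$ in $V$ with the following properties.

\begin{enumerate}
\item $1/2\leq\Vert y_{j}\Vert\leq2$ for all $j$, and no subsequence converges in norm.

\item $0$ is a weak cluster point of $(y_{j})$.

\item If $K$ is not a subspace then no $y_{j}$ belongs to $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $H$ be a closed subspace of finite codimension, let $k\geq1$ and let $\varepsilon>0$. We claim that $p\leq\varepsilon\Vert\cdot\Vert$ on some $k$-dimensional subspace of $H$. As condition 2 of Lemma \ref{CHAR} fails, we can choose recursively unit vectors $h_{1},\ldots,h_{k}$ and norm one functionals $f_{1},\ldots,f_{k}$ with
\[
h_{i}\in H\cap\bigcap\nolimits_{l<i}\ker f_{l},\qquad p(h_{i})\leq2^{-k}\varepsilon,\qquad f_{i}(h_{i})=1.
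\]
Applying $f_{i}$ to $v=\sum_{l}a_{l}h_{l}$ gives $|a_{i}|\leq\Vert v\Vert+\sum_{l<i}|a_{l}|$, whence $|a_{i}|\leq2^{i-1}\Vert v\Vert$. So the $h_{i}$ are linearly independent and $p(v)\leq\varepsilon\Vert v\Vert$.

\textit{Step 2.} We construct finite sets $F_{1},F_{2},\ldots$ of unit vectors. Given $F_{1},\ldots,F_{k-1}$, choose for each of their points a norm one functional equal to $1$ at that point. Let $H_{k}$ be the intersection of the kernels of these functionals, with $H_{1}=V$. By Step 1 there is a $k$-dimensional subspace $E_{k}\subseteq H_{k}$ on which
\[
p\leq2^{-k}(2k+1)^{-k}\Vert\cdot\Vert.
\]
Let $F_{k}$ be a maximal $1/k$-separated subset of the unit sphere of $E_{k}$. It is a $1/k$-net of that sphere, and a comparison of volumes shows that it has at most $(2k+1)^{k}$ points.

List $F_{1},F_{2},\ldots$ one after another as a sequence $(v_{j})$. Then $\sum_{j}p(v_{j})\leq1$. Points of different sets $F_{k}$ are at distance at least $1$, so $(v_{j})$ has no norm convergent subsequence. If $g_{1},\ldots,g_{m}\in V^{\ast}$ have norm at most $1$ and $k>m$, then they all vanish at some unit vector of $E_{k}$. So some $v\in F_{k}$ satisfies $|g_{l}(v)|\leq1/k$ for all $l$. Thus $0$ is a weak cluster point of $(v_{j})$.

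\textit{Step 3.} By the definition of $p$, there are vectors $b_{j}$ with
\[
v_{j+1}-v_{j}+b_{j}\in K\quad\text{and}\quad\Vert b_{j}\Vert\leq p(v_{j})+p(v_{j+1})+2^{-j}.
\]
Pick $u\in K\setminus-K$ if $K$ is not a subspace, and $u=0$ otherwise. The series $\sum_{j}b_{j}$ converges absolutely, so we can put
\[
y_{j}=v_{j}-\sum\nolimits_{i\geq j}b_{i}-2^{-j}u.
\]
Then $y_{j+1}-y_{j}\geq2^{-j-1}u\geq0$ and $\Vert y_{j}-v_{j}\Vert\rightarrow0$. Parts 1 and 2 follow once finitely many terms are discarded. The weakly closed set $y_{j+1}+K$ contains a tail of the sequence and hence contains $0$. So $y_{j+1}\leq0$. If $y_{j}\in K$ then $2^{-j-1}u\leq y_{j+1}-y_{j}\leq0$, and so $u\in-K$. This proves part 3.
\end{proof}

\subsection{Weak closedness}

For pointed $K$, condition 1 of Theorem \ref{DINI} is normality. So the implication $3\Rightarrow1$ answers \cite[Open Problem 6.2]{Glu} in the affirmative. As observed in \cite{Glu}, the space $\ell^{1}$ shows that nets cannot be replaced with sequences.

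\begin{theorem}
\label{DINI}Let $V$ be a Banach space and $K$ be a closed wedge in $V$. The following are equivalent.

\begin{enumerate}
\item $K$ is essentially normal.

\item Every closed $K$-antichain-convex set is weakly closed.

\item Every weakly convergent increasing net converges in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. This is Theorem \ref{MD}.

$2\Rightarrow3$. Suppose an increasing net converges to $x$ weakly but not in norm. For some $\varepsilon>0$, its terms at distance at least $\varepsilon$ from $x$ occur cofinally. The closure of the set of these terms is a closed chain. It does not contain $x$, but its weak closure does.

$3\Rightarrow1$. Suppose $K$ is not essentially normal and take $(y_{j})$ from Lemma \ref{BAD}. Consider the pairs $(j,W)$ where $W$ is a weak neighborhood of $0$ containing $y_{j}$. Let $(j,W)$ precede $(j^{\prime},W^{\prime})$ iff $j\leq j^{\prime}$ and $W\supseteq W^{\prime}$. These pairs form a directed set because $0$ is a weak cluster point. The net $(j,W)\mapsto y_{j}$ is increasing and converges weakly to $0$, while its terms have norm at least $1/2$.
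\end{proof}

\subsection{Dominance}

Theorems \ref{CLASS} and \ref{LATT} are stated for one half of (\ref{DOM}). The conditions they give are unchanged when $K$ is replaced with $-K$, so they characterize (\ref{DOM}) as well. The case $K=V$ is trivial and is excluded.

\begin{theorem}
\label{CLASS}Let $V$ be a Banach space and $K\neq V$ be a closed wedge in $V$. The inclusion $\cco(Y)\subseteq Y-K$ holds for all bounded $Y\in\mathcal{S}(K)$ if and only if $V$ is reflexive and $K$ is either essentially normal or a subspace.
\end{theorem}

\begin{proof}
\textit{If part.} The essentially normal case is Theorem \ref{MAIN}. Let $K$ be a subspace. We first check that a closed $K$-antichain-convex set $S$ that does not lie in a coset of $K$ is convex. Let $x,x^{\prime}\in S$ with $x-x^{\prime}\in K$, and pick $w\in S\setminus(x+K)$. For $0<t\leq1$ the point $x_{t}=x+t(w-x)$ belongs to $S$ and is incomparable with $x^{\prime}$. So $S$ contains the segment joining $x_{t}$ and $x^{\prime}$. Letting $t\rightarrow0$, it contains the segment joining $x$ and $x^{\prime}$.

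Now let $Y\in\mathcal{S}(K)$ be nonempty and bounded. Replacing each summand that lies in a coset of $K$ with one of its points does not change $Y-K$. The other summands are closed, bounded and convex. So $Y-K=A-K$ for a weakly compact convex set $A$. This set is closed and convex, and it includes $Y$.

\textit{Only if part.} Suppose $K$ is neither essentially normal nor a subspace. The range $Y$ of the sequence in Lemma \ref{BAD} is a closed bounded chain with $0\in\wcl(Y)\subseteq\cco(Y)$ and $0\notin Y-K$.

Suppose next that $V$ is not reflexive. As $K\neq V$, some $f\in V^{\ast}\setminus\{0\}$ is nonnegative on $K$. Its kernel is not reflexive. By \v{S}mulian's theorem (see \cite[Sect. 1.13]{Meg}), a non-reflexive Banach space contains a decreasing sequence of nonempty closed bounded convex sets with empty intersection. Let $(D_{k})$ be such a sequence in $\ker f$. Pick $h_{k}\in D_{k}$ and $e\in V$ with $f(e)=-1$, and put
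\[
A=\cco(\{h_{k}+e/k:k\geq1\}),\qquad Y=A-D_{1}.
\]
Then $Y$ is a bounded member of $\mathcal{S}(K)$. It contains each $e/k$, so $0\in\cco(Y)$.

Clearly $f\leq0$ on $A$. Suppose $f(a)=0$ for some $a\in A$, and write $a$ as the limit in $m$ of convex combinations $\sum_{k}\lambda_{k}^{m}(h_{k}+e/k)$. Applying $f$ gives $\sum_{k}\lambda_{k}^{m}/k\rightarrow0$. So $\sum_{k}\lambda_{k}^{m}h_{k}\rightarrow a$ and, for each $N$,
\[
\dist\Big(\sum\nolimits_{k}\lambda_{k}^{m}h_{k},D_{N}\Big)\leq\operatorname{diam}(D_{1})\sum\nolimits_{k<N}\lambda_{k}^{m}\rightarrow0.
\]
Hence $a$ belongs to every $D_{N}$, which is impossible. Thus $f<0$ on $A$ and on $Y$. It follows that $Y\cap K=\emptyset$, that is, $0\notin Y-K$.
\end{proof}

The last counterexample is a sum that is not closed. Theorem \ref{LATT} shows that reflexivity matters even when no sums are formed.

\begin{theorem}
\label{LATT}Let $V$ be a Banach lattice with positive cone $K$. The inclusion $\cco(Y)\subseteq Y-K$ holds for all closed bounded $K$-antichain-convex sets $Y$ if and only if $V$ is reflexive.
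\end{theorem}

\begin{proof}
\textit{If part.} The cone $K$ is closed and normal, so Theorem \ref{MAIN} applies.

\textit{Only if part.} A non-reflexive Banach lattice has a closed sublattice that is isomorphic, as a Banach lattice, to $c_{0}$ or to $\ell^{1}$: see \cite[Theorem 4.71]{AB}. So it suffices to give counterexamples in these two spaces. Denote the unit vectors by $e_{k}$.

In $c_{0}$, let $Y=\{e_{1}+\ldots+e_{k}:k\geq1\}$, a closed bounded chain. The point $\sum_{k}2^{-k}(e_{1}+\ldots+e_{k})$ of $\cco(Y)$ has all coordinates positive. So no element of $Y$ dominates it.

Identify $\ell^{1}$ with $\ell^{1}\times\ell^{1}$. Let $\Delta\subseteq\ell^{1}$ be the set of probability vectors and let $c=(2^{-i})_{i\geq1}$. Define a bounded operator $Q$ on $\ell^{1}$ by $(Q\lambda)_{i}=2^{-i}\sum_{k<i}\lambda_{k}$. The sets
\[
A^{+}=\{(\lambda,c-2Q\lambda):\lambda\in\Delta\},\qquad A^{-}=\{(-\lambda,-c):\lambda\in\Delta\}
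\]
are closed, bounded and convex. As $Q\lambda\leq c$ on $\Delta$, every point of $A^{+}$ dominates every point of $A^{-}$. So $Y=A^{+}\cup A^{-}$ is antichain-convex. The two points given by $\lambda=e_{k}$ have midpoint $(0,-Qe_{k})$, and $\Vert Qe_{k}\Vert=2^{-k}$. Hence $0\in\cco(Y)$. No point of $A^{-}$ dominates $0$. Neither does a point of $A^{+}$, because $(c-2Q\lambda)_{i}=2^{-i}(1-2\sum_{k<i}\lambda_{k})$ is negative for large $i$.
\end{proof}

\section{\label{EXT}Unbounded sets and infinitely many summands}

Theorem \ref{UNB} dispenses with boundedness in finite dimension. Theorem \ref{INT} dispenses with the finiteness of the number of summands.

\subsection{Preliminary definitions}

Let $S$ be a nonempty subset of a finite-dimensional RVS. Its \textbf{asymptotic cone} $S^{\infty}$ is the set of limits of sequences $\lambda_{k}s_{k}$ with $s_{k}\in S$, $\lambda_{k}\geq0$ and $\lambda_{k}\rightarrow0$. It is a cone, it does not change when $S$ is translated, and $\cco(S)+S^{\infty}\subseteq\cco(S)$. The \textbf{lineality space} of $\cco(S)$ is the subspace
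\[
M(S)=\{r:\cco(S)+\R r\subseteq\cco(S)\}.
\]

Let $(T,\Sigma,\mu)$ be a measure space and $F$ be a correspondence from $T$ into a separable Banach space $V$. It has a \textbf{measurable graph} iff $\{(t,v):v\in F(t)\}$ belongs to the product of $\Sigma$ and the Borel $\sigma$-algebra. It is \textbf{integrably bounded} iff there is an integrable $\varphi:T\rightarrow\R$ with $\Vert v\Vert\leq\varphi(t)$ whenever $v\in F(t)$. Its \textbf{Aumann integral} $\int F\,d\mu$ is the set of Bochner integrals of its integrable almost everywhere selections.

\subsection{Unbounded sets}

Lemma \ref{REC} says that $Y-K$ recedes in all asymptotic directions of $Y$, although it need not be closed. Lemma \ref{ASY} is a standard fact of asymptotic analysis (compare \cite[Chapter 2]{AT}), proved here in the form we need.

\begin{lemma}
\label{REC}Let $V$ be a finite-dimensional RVS and $K$ be a closed wedge in $V$. Suppose $Y\subseteq V$ is closed and $K$-antichain-convex, $y\in Y$ and $r\in Y^{\infty}$.

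\begin{enumerate}
\item If $r\notin K\cup-K$ then $y+r\in Y$.

\item In all cases $y+r\in Y-K$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a translation, $y=0$. Write $r=\lim\lambda_{k}y_{k}$ with $y_{k}\in Y$, $0\leq\lambda_{k}\leq1/2$ and $\lambda_{k}\rightarrow0$. If infinitely many $y_{k}$ are incomparable with $0$, then $\lambda_{k}y_{k}\in Y$ for those $k$ and so $r\in Y$. Both parts hold in this case. Otherwise, passing to a subsequence, either all $y_{k}$ are in $-K$ or all are in $K$. Then $r\in K\cup-K$, which proves part 1.

We prove part 2 by induction on $\dim V$, the case of dimension $0$ being trivial. If all $y_{k}$ are in $-K$ then $r\in-K\subseteq Y-K$. So let all $y_{k}$ be in $K$. By Theorem \ref{CHAIN}, the set $P=Y-K$ equals $\co(Y)-K$ and is convex. It contains each $2\lambda_{k}y_{k}$, so $2r\in\cl(P)$.

If $0\in\inte(P)$, then the midpoint $r$ of $0$ and $2r$ belongs to $P$. If $0\notin\inte(P)$, then some nonzero linear functional $f$ is nonpositive on $P$. Thus $f\leq0$ on $Y$ and $f\geq0$ on $K$, so that all $y_{k}$ lie in $H=\ker f$. The set $Y\cap H$ is closed and $(K\cap H)$-antichain-convex. It contains $0$, and $r\in(Y\cap H)^{\infty}$. The induction hypothesis in $H$ gives $r\in Y-K$.
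\end{proof}

\begin{lemma}
\label{ASY}Let $Y_{1},\ldots,Y_{n}$ be nonempty closed subsets of a RVS of finite dimension $d$. Suppose no nonempty finite family of nonzero vectors in $\bigcup_{i}Y_{i}^{\infty}$ has sum $0$. Then
\[
\cco(Y_{1}+\ldots+Y_{n})\subseteq\sum\nolimits_{i}\big(\co(Y_{i})+\co(Y_{i}^{\infty})\big).
\]
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, a point of the left side is the limit in $k$ of sums $\sum_{i=1}^{n}\sum_{l=0}^{d}w_{il}^{k}$, where $w_{il}^{k}\in\lambda_{il}^{k}Y_{i}$, $\lambda_{il}^{k}\geq0$ and $\sum_{l}\lambda_{il}^{k}=1$. Fix a norm and put $\rho_{k}=\max_{i,l}\Vert w_{il}^{k}\Vert$. If $(\rho_{k})$ were unbounded then, along a subsequence, the vectors $w_{il}^{k}/\rho_{k}$ would converge to elements of $Y_{i}^{\infty}$ that are not all zero and have sum $0$. So $(\rho_{k})$ is bounded, and we may assume $w_{il}^{k}\rightarrow w_{il}$ and $\lambda_{il}^{k}\rightarrow\lambda_{il}$. Now $w_{il}\in\lambda_{il}Y_{i}$ if $\lambda_{il}>0$, and $w_{il}\in Y_{i}^{\infty}$ if $\lambda_{il}=0$. Hence $\sum_{l}w_{il}\in\co(Y_{i})+\co(Y_{i}^{\infty})$.
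\end{proof}

\begin{theorem}
\label{UNB}Let $V$ be a finite-dimensional RVS, $K$ be a closed wedge in $V$ and $M$ be a subspace of $V$. Consider the condition
\begin{equation}
M\cap K=\{0\}\quad\text{or}\quad M\cap\inte(K)\neq\emptyset.\label{LIN}
\end{equation}

\begin{enumerate}
\item If (\ref{LIN}) holds then every nonempty closed decomposably $K$-antichain-convex set $Y$ with $M(Y)=M$ satisfies (\ref{DOM}). In particular, this applies whenever $\cco(Y)$ contains no line.

\item If $\inte(K)\neq\emptyset$ and (\ref{LIN}) fails then some nonempty closed decomposably $K$-antichain-convex set $Y$ with $M(Y)=M$ violates (\ref{DOM}).
\end{enumerate}
\end{theorem}

\begin{proof}
1. The assumptions are unchanged when $K$ is replaced with $-K$, so it suffices to prove $\cco(Y)\subseteq Y-K$. Suppose first that $r\in M\cap\inte(K)$. For $y\in\cco(Y)$, the open set $y+\inte(K)$ contains the point $y+r$ of $\cco(Y)$. So it meets $\co(Y)$, and Theorem \ref{CHAIN} gives $y\in Y-K$.

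Suppose now that $M\cap K=\{0\}$. We use induction on $\dim V$, the case of dimension $0$ being trivial. By Lemma \ref{CLO}, $Y=Y_{1}+\ldots+Y_{n}$ with closed $K$-antichain-convex summands. Each $Y_{i}-K$ includes $\co(Y_{i})$ and, by part 2 of Lemma \ref{REC}, is stable under the addition of elements of $Y_{i}^{\infty}$. So it includes $\co(Y_{i})+\co(Y_{i}^{\infty})$. This settles the case in which Lemma \ref{ASY} applies.

Otherwise there are nonzero $r_{1},\ldots,r_{m}\in\bigcup_{i}Y_{i}^{\infty}\subseteq Y^{\infty}$ with sum $0$. Each $-r_{l}$ is the sum of the other vectors, so $r_{l}\in M$ and hence $r_{l}\notin K\cup-K$. Part 1 of Lemma \ref{REC}, applied to the relevant summand, gives $Y+tr_{l}\subseteq Y$ for all $t>0$ and all $l$. Therefore
\[
Y+N=Y,\qquad\text{where }N=\R r_{1}.
\]
Let $\pi:V\rightarrow V/N$ be the quotient map. The set $\pi(Y)$ is closed because $Y+N=Y$. The wedge $\pi(K)$ is closed because $K\cap\ker\pi=\{0\}$ (see \cite[Theorem 9.1]{Roc}). Points with incomparable images are incomparable, so each $\pi(Y_{i})$ is $\pi(K)$-antichain-convex. Finally $\cco(Y)=\pi^{-1}(\cco(\pi(Y)))$, so $M=\pi^{-1}(M(\pi(Y)))$ and hence $M(\pi(Y))\cap\pi(K)=\{0\}$. The induction hypothesis applies to $\pi(Y)$ and yields $\cco(Y)\subseteq Y-K+N=Y-K$.

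2. Pick a nonzero $r\in M\cap K$ and $u\in\inte(K)$, so that $u\notin M$. Write $M=\R r\oplus M^{\prime}$ and put
\[
Y=\{tr+(\arctan t)u:t\in\R\}+M^{\prime}.
\]
This is the sum of a chain and a subspace. It is closed, being the graph of a continuous function on $M$. Its closed convex hull is $M+[-\frac{\pi}{2},\frac{\pi}{2}]u$, so $M(Y)=M$. If a point $tr+(\arctan t)u+m^{\prime}$ of $Y$ dominated $\frac{\pi}{2}u$, then $tr+m^{\prime}$ would lie in $K+(\frac{\pi}{2}-\arctan t)u\subseteq\inte(K)$. This contradicts $M\cap\inte(K)=\emptyset$.
\end{proof}

\begin{remark}
Under the assumptions of part 1, $Y-K$ need not be closed: take $K=\R_{+}^{2}$ and $Y=\{(t,\arctan t):t\geq0\}$. Part 1 does not extend to Hilbert spaces. In $\ell^{2}$ the closed chain $\{e_{1}+\ldots+e_{k}:k\geq1\}$ has no line in its closed convex hull, and it violates (\ref{DOM}) for the reason given in the proof of Theorem \ref{LATT}.
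\end{remark}

\subsection{Aumann integrals}

In infinite dimension an Aumann integral need not be closed or convex, even over an atomless space. The equality $\int F\,d\mu=\int\cco(F)\,d\mu$ is guaranteed in general only on saturated measure spaces: see \cite[Proposition 2.1]{Sag} and the references there. Theorem \ref{INT} needs neither saturation nor atomlessness.

\begin{theorem}
\label{INT}Let $V$ be a separable reflexive Banach space, $K$ be a closed essentially normal wedge in $V$ and $(T,\Sigma,\mu)$ be a complete finite measure space. Suppose $F$ is an integrably bounded correspondence with measurable graph whose values are nonempty members of $\mathcal{S}(K)$. Then $Y=\int F\,d\mu$ satisfies (\ref{DOM}).
\end{theorem}

\begin{proof}
Let $y\in\cco(Y)$. Then $y=\lim\int h_{k}\,d\mu$, where each $h_{k}$ is a convex combination of integrable selections of $F$. By Dunford's theorem \cite[Theorem IV.2.1]{DU}, bounded uniformly integrable subsets of $L^{1}(\mu,V)$ are relatively weakly compact when $V$ is reflexive. So a subsequence of $(h_{k})$ converges weakly to some $h$, and $\int h\,d\mu=y$. By Mazur's theorem, a sequence of convex combinations of the $h_{k}$ converges to $h$ in norm, and a further subsequence converges almost everywhere. After discarding a null set, $h(t)\in\cco(F(t))$ for all $t$.

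By Theorem \ref{MAIN}, the correspondence $G(t)=F(t)\cap(h(t)+K)$ has nonempty values. Its graph is measurable, because $(t,v)\mapsto v-h(t)$ is measurable and $K$ is closed. By Aumann's theorem \cite{Aum}, a nonempty-valued correspondence with measurable graph from a complete finite measure space into a Polish space has a measurable selection. Let $g$ be one for $G$. It is Bochner integrable, since $V$ is separable and $F$ is integrably bounded. So $z=\int g\,d\mu\in Y$, and $z-y=\int(g-h)\,d\mu$ belongs to the closed wedge $K$. The same argument with $-K$ gives $y\in Y+K$.
\end{proof}

\begin{remark}
Theorem \ref{INT} covers the series $\sum_{i\geq1}Y_{i}$ of nonempty members of $\mathcal{S}(K)$ with $\sum_{i}\sup_{v\in Y_{i}}\Vert v\Vert<\infty$: take $\mu(\{i\})=2^{-i}$ and $F(i)=2^{i}Y_{i}$.
\end{remark}

\section{\label{APP}Optima, separation and maximizers}

We end with three consequences. The set of \textbf{$K$-Pareto optima} of $S$ is $\mathcal{O}(K,S)=\{y\in S:S\cap(y+K)=\{y\}\}$. A set $X$ is \textbf{$K$-upward} iff $X+K\subseteq X$. A real function is \textbf{$K$-antichain-quasiconcave} iff all its upper level sets are $K$-antichain-convex.

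Corollary \ref{OPT} carries \cite[Theorem 5]{CQ2} from $\co(Y)$ to $\cco(Y)$. Once (\ref{DOM}) is available, the argument is the one given there.

\begin{corollary}
\label{OPT}Let $K$ and $Y$ be as in Theorem \ref{MAIN}, in part 1 of Theorem \ref{UNB} or in Theorem \ref{INT}. If $K$ is pointed then $\mathcal{O}(K,Y)=\mathcal{O}(K,\cco(Y))$.
\end{corollary}

\begin{proof}
An optimum of $\cco(Y)$ is dominated by a point of $Y$ and must equal it. So it belongs to $Y$ and is an optimum of $Y$. Conversely, let $y\in\mathcal{O}(K,Y)$ and $y\leq w\in\cco(Y)$. Choose $z\in Y$ with $w\leq z$. Then $z=y$, and pointedness gives $w=y$.
\end{proof}

In \cite[Theorem 9]{CQ2} strict separation is obtained when $\co(Y)$ is compact. For a closed normal cone in a reflexive Banach space, Corollary \ref{SEP} only asks that the summands of $Y$ be closed and bounded.

\begin{corollary}
\label{SEP}Let $V$, $K$ and $Y\neq\emptyset$ be as in Theorem \ref{MAIN}. Suppose $X$ is a nonempty closed $K$-upward decomposably $K$-antichain-convex set disjoint from $Y$. Then $\sup f[X]<\inf f[Y]$ for some $f\in V^{\ast}$.
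\end{corollary}

\begin{proof}
By Theorem \ref{CHAIN}, the sets $X=X+K$ and $Y-K$ are convex. So $X-Y=X-(Y-K)$ is convex. It is weakly closed, as $X$ is weakly closed and $Y$ is weakly compact. It does not contain $0$, so it can be strictly separated from $0$.
\end{proof}

The existence of optimal solutions in infinite dimension is an assumption in \cite[Sect. 6.5]{CQ2}. Corollary \ref{MAX} provides it on the feasible sets of Theorem \ref{MAIN}.

\begin{corollary}
\label{MAX}Let $V$, $K$ and $Y\neq\emptyset$ be as in Theorem \ref{MAIN}. Suppose $u:\cco(Y)\rightarrow\R$ is upper semicontinuous and $K$-antichain-quasiconcave.

\begin{enumerate}
\item The function $u$ has a maximizer on $Y$.

\item If $u$ is nondecreasing for $\leq$ then every maximizer of $u$ on $Y$ maximizes $u$ on $\cco(Y)$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The upper level sets of $u$ are weakly closed by Theorem \ref{MD}, and $Y$ is weakly compact by part 1 of Theorem \ref{MAIN}.

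2. By part 3 of Theorem \ref{MAIN}, for each $y\in\cco(Y)$ there is $z\in Y$ with $u(y)\leq u(z)$.
\end{proof}

\end{document}
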